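\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Zigzag perturbations that are never switched off: exact convergence
thresholds and acceleration of the level set scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonacker, Gibali and K\"ufer speed up subgradient projection methods by taking a heavy ball step or a surrogate constraint step when two successive directions are nearly opposite. Their convergence guarantee requires these perturbations to be damped or switched off. We ask what happens if they stay on.

We first prove a converse to the Fej\'er principle: a perturbation rule of this type can preserve convergence on all consistent linear systems only if it is a relaxed projection onto a surrogate half-space. We then find the thresholds for both perturbations. The surrogate constraint perturbation with its geometric step length converges on all consistent problems if and only if $\lambda<1+\sin\alpha_{\min}$, where $\lambda$ is the relaxation parameter and $\alpha_{\min}$ is the smallest triggering angle. For the heavy ball perturbation the critical step length is an explicit multiple of the inradius of the feasible set.

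Leaving a perturbation on can also give an exponential gain. For smooth strongly convex optimization problems with one active constraint, the over-relaxed cyclic method with a small constant heavy ball step, started near the solution, reaches a level $\tau$ above the optimal value in $O(\log(1/\tau))$ iterations. Without the perturbation it needs $\Omega(1/\tau)$.

\medskip\noindent
\textbf{Keywords} Projection methods $\cdot$ perturbation resilience $\cdot$ Fej\'er monotonicity $\cdot$ surrogate constraints $\cdot$ finite convergence

\noindent\textbf{Mathematics Subject Classification} 65K10 $\cdot$ 90C25
\end{abstract}

\section{Introduction}

Let $f,g_j:\R^n\to\R$ be convex functions, with $j$ in a finite set $J$, and consider the problem
\begin{equation}\label{eq:opt}
\text{Minimize } f(x)\quad\text{s.t. } g_j(x)\le 0,\quad j\in J.
\end{equation}
The \emph{level set scheme} \cite{gkrs} adds a constraint $f(x)\le t$, solves the resulting feasibility problem, lowers $t$ and repeats. The feasibility problems can be handled by the cyclic or the simultaneous subgradient projection method. As $t$ approaches the optimal value their solution sets become thin, and the iterates tend to zigzag.

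Bonacker, Gibali and K\"ufer \cite{bgk} proposed to monitor the angle between successive projection steps and to intervene when the steps are nearly opposite. Their \emph{heavy ball perturbation} moves along the sum of the two normalized steps. Their \emph{surrogate constraint perturbation}, based on Dudek's method \cite{dudek}, moves along the part of the new step that is orthogonal to the old one. Both gave considerable savings in radiation therapy planning, and the approach was continued in \cite{bonacker,bgk2}.

Convergence is obtained in \cite{bgk} from \emph{bounded perturbation resilience} \cite{bdhk}. The perturbations are multiplied by a summable sequence $\beta_k$, which is chosen to be $1$ up to an index $K$ and $0$ afterwards. In the computations $K$ is the iteration limit, so the guarantee rests on iterations that are never carried out. Other resilience theorems require summable errors \cite{combettes} or errors of the order of the squared step length \cite{cr}, and they do not cover the undamped perturbations either. This leads to our question: \emph{which zigzag perturbations can be left on forever, and what is gained by doing so?}

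Relaxed projections onto surrogate half-spaces, that is, onto nonnegative combinations of valid inequalities, are a classical source of Fej\'er monotone methods \cite{kiwiel,ym}. We show that there is no other choice. Any other rule, even one that is discontinuous or depends on the position of the iterate, makes the cyclic method periodic on some consistent system of linear inequalities (Theorem~\ref{thm:nec}). Periodic orbits are a familiar way to refute the convergence of particular first-order methods \cite{gdt}. Here they are constructed from a single violation of Fej\'er monotonicity.

For the two perturbations of \cite{bgk} we obtain sharp thresholds (Theorems~\ref{thm:hb} and~\ref{thm:sc}). Both parameter choices made in \cite{bgk} for the surrogate constraint perturbation lie beyond the threshold. With either of them, the iterates can diverge geometrically for a single constraint in the plane that satisfies the Slater condition.

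Our last result concerns speed. The analysis in \cite{bgk} compares bounds for one iteration. We prove an exponential separation between complete runs with and without the heavy ball perturbation (Theorems~\ref{thm:fast} and~\ref{thm:slow}). The perturbed run ends at an exactly feasible point, as the level set scheme requires. Finite convergence is usually enforced by a vanishing sequence of overrelaxations \cite{pi,krz}, which we do not need. The slowness of projections onto tangent sets is well known \cite{bly}. It can be avoided by other algorithms, which solve quadratic subproblems formed from several linearizations \cite[Section~2.3]{nesterov}, and combinations of normalized gradients also appear in \cite{cbgy}. What we add is that the perturbation of \cite{bgk} achieves this with one fixed step length for all levels.

Section~\ref{sec:prelim} defines the methods. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:num} evaluates the thresholds for the parameters of \cite{bgk}.

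\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$. For convex functions $\varphi_1,\dots,\varphi_m:\R^n\to\R$, the \emph{convex feasibility problem} (CFP) asks for a point of
\[
C=\{x\in\R^n\mid \varphi_i(x)\le0,\ i=1,\dots,m\}.
\]
We always assume that it is consistent, that is, $C\ne\emptyset$. If $\varphi_i(x)>0$, let $p_i(x)=-\varphi_i(x)\xi/\|\xi\|^2$ with some $\xi\in\partial\varphi_i(x)$. Otherwise let $p_i(x)=0$. The subgradient inequality gives $\ip{z-x}{p_i(x)}\ge\|p_i(x)\|^2$ for $z\in C$.

Both methods stop when $x^k\in C$, which we count as convergence. Otherwise they compute a step $p^k$.
\begin{itemize}
\item The \emph{cyclic} method takes $p^k=p_i(x^k)$ for the next violated constraint $i$ in cyclic order, as in \cite[Section~4.2.3]{bgk}. The search begins with constraint $1$.
\item The \emph{simultaneous} method takes $p^k=\sum_i w_ip_i(x^k)$, with fixed weights $w_i>0$ of sum $1$.
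\end{itemize}
In the second case $\ip{z-x^k}{p^k}\ge\sum_iw_i\|p_i(x^k)\|^2\ge\|p^k\|^2$ for $z\in C$, and the middle term is positive. So in both cases $p^k\neq0$, and $\bar p^k=p^k/\|p^k\|$ satisfies
\begin{equation}\label{eq:cut}
\ip{z-x^k}{\bar p^k}\ge\|p^k\|\qquad\text{for all }z\in C.
\end{equation}
We fix a relaxation parameter $\lambda\in(0,2)$ and write
\[
q=\lambda-1,\qquad \kappa=\lambda(2-\lambda)=1-q^2,\qquad t_+=\max\{t,0\}.
\]
A \emph{plain} iteration is $x^{k+1}=x^k+\lambda p^k$. By \eqref{eq:cut} it satisfies
\begin{equation}\label{eq:fejer}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\kappa\|p^k\|^2\qquad\text{for all }z\in C.
\end{equation}

\begin{definition}\label{def:trigger}
Fix $0<\epsilon_{\min}\le\epsilon_{\max}<1$. There is a \emph{zigzag at $k$} if $k\ge1$ and
\[
1+\ip{\bar p^{k-1}}{\bar p^k}\in[\epsilon_{\min},\epsilon_{\max}].
\]
A \emph{perturbation rule} is an arbitrary map $\Phi:(\R^n)^3\to\R^n$. If there is a zigzag at $k$ and none at $k-1$, then iteration $k$ is \emph{perturbed} and $x^{k+1}=\Phi(x^{k-1},p^{k-1},p^k)$. All other iterations are plain.
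\end{definition}

This is the outer perturbation scheme of \cite{bgk} with $\beta_k\equiv1$. A perturbed iteration $k$ always follows a plain one, and we call the two a \emph{pair}. For a pair we write
\[
x=x^{k-1},\quad p^{k-1}=au,\quad p^k=bv,\quad x^k=x+\lambda au,\quad y=x^{k+1},
\]
where $a,b>0$ and $u,v$ are unit vectors. The angle between $-u$ and $v$ is denoted by $\alpha$, and
\[
c=\cos\alpha=-\ip uv,\qquad s=\sin\alpha,\qquad \epsilon=1-c=\tfrac12\|u+v\|^2.
\]
We call any data $(x,au,bv)$ with $\epsilon\in[\epsilon_{\min},\epsilon_{\max}]$ \emph{admissible}. Their angles fill an interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\pi/2)$. The two rules of \cite{bgk} are
\begin{align}
y&=x^k+h(u+v)&&\text{(heavy ball)},\label{eq:hb}\\
y&=x^k+\sigma b(v+cu)&&\text{(surrogate constraint)}.\label{eq:sc}
\end{align}
The step lengths $h>0$ and $\sigma>0$ are called $\lambda^{HB}$ and $\lambda^{SC}$ there. The \emph{geometric} step length derived in \cite{bgk} is $\sigma=1/s^2$.

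A rule is \emph{equivariant} if $\Phi(Qx+e,Qp,Qp')=Q\Phi(x,p,p')+e$ for all orthogonal $Q$, all $e\in\R^n$ and all admissible data. Both rules above are equivariant.

\section{Permanent perturbation of the two projection methods}\label{sec:main}

We begin with arbitrary rules, then treat \eqref{eq:hb} and \eqref{eq:sc}, and finally turn to the speed of convergence.

\subsection{The rules that preserve convergence}

Suppose that $C$ contains the closed ball $B(z,r)$, where $r\ge0$. Applying \eqref{eq:cut} to $z-ru$ and $z-rv$ shows that, for each pair, $z$ lies in the wedge
\begin{equation}\label{eq:wedge}
W_r=\{z\mid \ip{z-x}{u}\ge a+r,\ \ \ip{z-x}{v}\ge b-\lambda ac+r\}.
\end{equation}
For admissible data and $y=\Phi(x,au,bv)$ we define the \emph{gain}
\[
S_r=\inf_{z\in W_r}\big(\|x-z\|^2-\|y-z\|^2\big).
\]
A \emph{surrogate half-space} of $W_r$ is a half-space given by a nonzero nonnegative combination of the two inequalities in \eqref{eq:wedge}.

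\begin{lemma}\label{lem:gain}
If $y-x=\gamma_1u+\gamma_2v$ with $\gamma_1,\gamma_2\ge0$, then
\[
S_r=2\gamma_1(a+r)+2\gamma_2(b-\lambda ac+r)-\|y-x\|^2,
\]
and the infimum is attained wherever both inequalities in \eqref{eq:wedge} are tight. Otherwise $S_r=-\infty$. Moreover, $S_r\ge0$ if and only if $y=x+\omega(P_Hx-x)$ for some $\omega\in[0,2]$, where $P_H$ is the metric projection onto a surrogate half-space $H$ of $W_r$.
\end{lemma}

\begin{proof}
We have $\|x-z\|^2-\|y-z\|^2=2\ip{z-x}{y-x}-\|y-x\|^2$. Since $u$ and $v$ are linearly independent, we can prescribe $\ip{z-x}u$, $\ip{z-x}v$ and the component of $z-x$ orthogonal to $u,v$ independently. This gives the value of $S_r$ in both cases.

Let $S_r\ge0$. If $y=x$, take $\omega=0$. Otherwise
\[
e:=\gamma_1(a+r)+\gamma_2(b-\lambda ac+r)\ge\tfrac12\|y-x\|^2>0,
\]
and we take $H=\{z\mid\ip{z-x}{y-x}\ge e\}$ and $\omega=\|y-x\|^2/e$. Conversely, a projection with relaxation in $[0,2]$ does not increase the distance to any point of $H\supset W_r$.
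\end{proof}

The sufficient condition follows by the usual Fej\'er argument.

\begin{lemma}\label{lem:suff}
Suppose there is $\delta>0$ such that $S_0\ge\delta(a^2+b^2)$ for all admissible data. Then both perturbed methods converge to a point of $C$, for every consistent CFP and every $x^0$. For an arbitrary rule, every run with finitely many perturbed iterations converges to a point of $C$.
\end{lemma}

\begin{proof}
Divide an infinite run into blocks, each of which is a pair or an unpaired plain iteration. By \eqref{eq:fejer} and the hypothesis, no block increases the distance to any $z\in C$, and $\sum_k\|p^k\|^2<\infty$.

The point $x+\max\{a,b\}(u+v)/\epsilon$ lies in $W_0$. Hence $S_0\ge0$ implies $\|y-x\|\le2\sqrt{2/\epsilon_{\min}}\,\max\{a,b\}$. It follows that $x^{k+1}-x^k\to0$, that the run is bounded, and that $\|x^k-z\|$ converges for every $z\in C$. It therefore suffices to show that the cluster points lie in $C$.

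The subgradients along the run are bounded by some $M$, so $\varphi_i(x^k)\le M\|p_i(x^k)\|$. For the simultaneous method, $\sum_iw_i\|p_i(x^k)\|^2\le\|z-x^k\|\|p^k\|\to0$. For the cyclic method, any $m$ consecutive iterations include an iteration $l$ in which constraint $i$ is either used or found to be satisfied, and then $\varphi_i(x^l)\le M\|p^l\|$. In both cases continuity gives $\varphi_i\le0$ at every cluster point.

For the last statement, apply this argument after the last perturbed iteration.
\end{proof}

We now prove that a nonnegative gain is necessary.

\begin{theorem}\label{thm:nec}
Suppose that $S_r<0$ for some admissible data, and that $r=0$ or the rule is equivariant. Then there is a finite system of linear inequalities whose solution set contains a ball of radius $r$ and on which the perturbed cyclic method has a periodic run of infeasible points. If the rule is equivariant and $\lambda\ge1$, six inequalities suffice.
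\end{theorem}

\begin{proof}
Choose $z\in W_r$ with $\|y-z\|>\|x-z\|$ and take it as the origin. Then
\begin{equation}\label{eq:acute}
\ip{-x}{u}\ge a+r>0,\qquad \|y\|>\|x\|\ge a+r.
\end{equation}
Given a point $\zeta$ and a vector $p\neq0$, the linear inequality $\ip{\cdot-\zeta}{p}\ge\|p\|^2$ is violated at $\zeta$ and produces the step $p$ there. It holds on $B(0,r)$ if and only if
\begin{equation}\label{eq:valid}
\ip{-\zeta}{p/\|p\|}\ge r+\|p\|.
\end{equation}
It is thus enough to find a closed path that obeys Definition~\ref{def:trigger} and whose steps satisfy \eqref{eq:valid}. We then list the corresponding inequalities in order of use. Each one is violated when its turn comes, so the cyclic method follows the path.

The path begins with the pair $x\to x+\lambda au\to y$. Its steps $au$ and $bv$ satisfy \eqref{eq:valid} because $0\in W_r$. The iteration starting at $y$ follows a zigzag, so it is plain whatever its direction.

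\emph{Equivariant rule.} Go radially from $y$ to $x'=(\|x\|/\|y\|)y$ by plain iterations of equal length $\ell$. Their starting points have norm at least $a+r+\ell$, and $\|p\|=\ell/\lambda$. So \eqref{eq:valid} holds for small $\ell$, and for $\lambda\ge1$ a single iteration is enough. Parallel steps do not form a zigzag.

Let $Q$ be the linear reflection exchanging $x$ and $x'$, or the identity if $x=x'$. Append the image under $Q$ of the path from $x$ to $x'$. It leads from $x'$ back to $x$. At both $x'$ and $x$, the incoming and outgoing directions have inner product $\ip{-x}{u}/\|x\|>0$. There is no zigzag at these two points, so the iterations starting there are plain and the following ones are perturbed. By equivariance the second pair ends at $Qy$, as required. For $\lambda\ge1$ the path has six steps.

\emph{Arbitrary rule and $r=0$.} Choose $\varrho$ with $\|x\|<\varrho<\|y\|$. Let $e(t)$, $0\le t\le1$, move with constant speed, possibly zero, along a great circle from $y/\|y\|$ to $x/\|x\|$. The unit tangent of the spiral
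\[
\zeta(t)=\|y\|^{1-t}\varrho^{\,t}e(t)
\]
has a constant positive inner product with $-e(t)$. For a sufficiently fine inscribed polygon, every edge is therefore a plain iteration satisfying \eqref{eq:valid}, successive edges have positive inner product, and the last edge has positive inner product with $-x$. Continue radially from $\zeta(1)$ to $x$ in short steps. By \eqref{eq:acute} there is no zigzag at $x$, and the path repeats.
\end{proof}

Combining the case $r=0$ with Lemma~\ref{lem:gain} gives the following.

\begin{corollary}
Suppose that the cyclic method with the rule $\Phi$ converges to a solution of every consistent finite system of linear inequalities, from every starting point. Then, for all admissible data, $x^{k+1}$ is a projection of $x^{k-1}$ onto a surrogate half-space of $W_0$, with relaxation in $[0,2]$.
\end{corollary}

For example, a rule cannot add a descent direction of a secondary objective if this ever takes $x^{k+1}-x^{k-1}$ out of the cone spanned by the last two steps, however small the added vector is.

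\subsection{The heavy ball perturbation}

Define
\[
D(h,r)=4hr-2\epsilon_{\max}h^2-\frac{(qh-\lambda r)_+^2}{\kappa}.
\]
This function is homogeneous of degree two, and $D(h,r)/h$ decreases strictly from $4r$ to $-\infty$ on $h>0$. Hence there is a unique $\chi=\chi(\lambda,\epsilon_{\max})>0$ with $D(\chi,1)=0$, and $D(h,r)$ has the sign of $\chi r-h$. For $\lambda\le2/(2-\epsilon_{\max})$ we have $\chi=2/\epsilon_{\max}$.

\begin{theorem}\label{thm:hb}
Consider the rule \eqref{eq:hb} with a constant $h>0$, and let $r\ge0$.
\begin{itemize}
\item[(a)] If $h<\chi r$ and $B(z,r)\subset C$, then both methods perturb at most $\|x^0-z\|^2/D(h,r)$ iterations and converge to a point of $C$.
\item[(b)] If $h>\chi r$, then the cyclic method has a periodic run of infeasible points on some linear system whose solution set contains a ball of radius $r$.
\end{itemize}
In particular, no constant $h>0$ gives convergence of the cyclic method on all consistent problems.
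\end{theorem}

\begin{proof}
Here $\gamma_1=\lambda a+h$, $\gamma_2=h$ and
\begin{equation}\label{eq:hblength}
\|y-x\|^2=\lambda^2a^2+2\lambda ah\epsilon+2h^2\epsilon .
\end{equation}
Since $c+\epsilon=1$, Lemma~\ref{lem:gain} gives
\[
S_r=\kappa a^2-2(qh-\lambda r)a+2hb+4hr-2\epsilon h^2 .
\]
The infimum over all admissible data is $D(h,r)$. In case (a), each pair reduces the squared distance to $z$ by at least $D(h,r)>0$, and unpaired plain iterations do not increase it. This bounds the number of pairs, as in the classical perceptron argument, and Lemma~\ref{lem:suff} gives convergence. In case (b), some admissible data have $S_r<0$, and Theorem~\ref{thm:nec} applies.
\end{proof}

\subsection{The surrogate constraint perturbation}

The one-step estimate in \cite[Section~3.4]{bgk} needs the half-space $\{z\mid\ip{z-x^k}{u}\ge0\}$ to contain $C$. For $\lambda\le1$ this follows from \eqref{eq:cut}, but after an over-relaxed step it can fail. The next theorem determines how much over-relaxation is tolerated. Its counterexample has a single constraint, for which the two methods coincide.

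\begin{theorem}\label{thm:sc}
Consider the rule \eqref{eq:sc}, where $\sigma=\sigma(\alpha)$ is continuous and $0<\sigma\le1/s^2$. Each of the two methods converges to a solution for every consistent CFP and every $x^0$ if and only if
\begin{equation}\label{eq:sccond}
\sigma q_+^2c^2<\kappa(2-\sigma s^2)\qquad\text{for all }\alpha\in[\alpha_{\min},\alpha_{\max}].
\end{equation}
If the opposite strict inequality holds for some $\alpha$, there is a single constraint satisfying the Slater condition for which $\|x^k\|$ grows geometrically from a nonempty open set of starting points. This constraint is a maximum of four affine functions of two variables.
\end{theorem}

\begin{proof}
The vector $v+cu$ is orthogonal to $u$ and has norm $s$. Lemma~\ref{lem:gain} with $\gamma_1=\lambda a+\sigma bc$ and $\gamma_2=\sigma b$ gives
\begin{equation}\label{eq:scgain}
S_0=\kappa a^2-2\sigma qc\,ab+\sigma(2-\sigma s^2)b^2 .
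\end{equation}
Under \eqref{eq:sccond} this form is positive for all $a,b\ge0$ with $a^2+b^2=1$ and all $\alpha\in[\alpha_{\min},\alpha_{\max}]$. By compactness, Lemma~\ref{lem:suff} applies.

Now let \eqref{eq:sccond} fail at some $\alpha$, so that $q>0$. We work in $\R^2$; for $n>2$ the constraint ignores the other coordinates.

\emph{Step 1: a pair that does not approach the origin.} Put
\[
u=(1,0),\quad v=(-c,s),\quad a=1,\quad b=\frac{qc}{2-\sigma s^2},\quad \eta=\frac{qc-b}{s}\ge0 .
\]
The pair starting at $x^0=(-1,\eta)$ continues with $x^1=(q,\eta)$ and $x^2=(q,\eta+\sigma bs)$. Both inequalities of $W_0$ are tight at the origin, so \eqref{eq:scgain} yields
\[
\|x^0\|^2-\|x^2\|^2=S_0=\kappa-\frac{\sigma q^2c^2}{2-\sigma s^2}\le0 .
\]
Thus $\rho:=\|x^2\|/\|x^0\|\ge1$.

Write $E(\vartheta)=(\sin\vartheta,\cos\vartheta)$ and $x^j=\|x^j\|E(\vartheta_j)$ with $|\vartheta_j|\le\pi/2$. We have $-\ip u{E(\vartheta)}=-\sin\vartheta$ and $-\ip v{E(\vartheta)}=\sin(\vartheta-\alpha)$. Since $-\ip v{x^2}=b(1-\sigma s^2)\ge0$ and $0<q<1$,
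\[
\alpha\le\vartheta_2<\vartheta_1\le-\vartheta_0\le\pi/2 .
\]
Set $A=-\vartheta_0$, $B=\vartheta_2-\alpha$ and $\Delta=\vartheta_1-\vartheta_2$. Then
\[
0\le B<A\le\pi/2,\qquad 0<\Delta<\pi/2,\qquad A+\Delta+\alpha\le\pi .
\]
Let $Q$ be the linear reflection $E(\vartheta)\mapsto E(\vartheta_0+\vartheta_2-\vartheta)$. Then $x^2=\rho Qx^0$, and $Qx^1$ has the angle $\vartheta_3=-(A+\Delta)$.

\emph{Step 2: the constraint.} For $\nu>0$ let
\[
\psi(\zeta)=\max\{-\ip u\zeta,\,-\nu\ip v\zeta\},\qquad
\varphi(\zeta)=\max\{\psi(\zeta),\psi(Q\zeta)\}.
\]
Then $\varphi$ is convex and $\varphi(0)=0$. The values of $\psi$ at $E(\vartheta_0),\dots,E(\vartheta_3)$ are, in this order,
\[
\sin A,\qquad \nu\sin(B+\Delta),\qquad \nu\sin B,\qquad \sin(A+\Delta).
\]
Because
\[
\sin A\sin(B+\Delta)-\sin B\sin(A+\Delta)=\sin\Delta\,\sin(A-B)>0,
\]
we can choose $\nu$ such that the first value exceeds the third and the second exceeds the fourth. The only active linear piece of $\varphi$ is then $-\ip u\cdot$ at $x^0$ and $-\nu\ip v\cdot$ at $x^1$. For the constraint $\varphi\le0$ we obtain $p^0=u$ and $p^1=bv$, so the run begins with $x^0,x^1,x^2$.

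The function $\varphi$ is positively homogeneous and invariant under $Q$, so $\bar p^2=Qu$. Since $\ip v{Qu}=\cos(A-B)\ge0$, there is no zigzag at $k=2$. Induction gives $x^{k+2}=\rho Qx^k$ for all $k$. Hence $\varphi(x^{2j})=\rho^j\varphi(x^0)\ge1$, and the run does not converge to a solution.

\emph{Step 3: robust divergence.} If the violation of \eqref{eq:sccond} is strict, then $\rho>1$. Near $x^0$, the pair followed by $Q$ is a linear map $M$ with $Mx^0=\rho x^0$. Its three factors have determinants $-q$, $1-\sigma s^2$ and $-1$. The second eigenvalue of $M$ is therefore $q(1-\sigma s^2)/\rho\in[0,1)$.

Replace $\varphi$ by $\varphi-1$, which is negative at the origin. The same active pieces now define an affine map $F$ with linear part $M$. If $\|\zeta-tx^0\|<1$, expansion in eigenvectors around the fixed point of $F$ gives
\[
F^j(\zeta)=\rho^j(t+O(1))x^0+O(1),
\]
uniformly in $j$, $t$ and $\zeta$. For large $t$ the same pieces are therefore active in the pair starting at each $F^j(\zeta)$. The even iterates of the run from $\zeta$ are then $Q^jF^j(\zeta)$, and the run diverges geometrically.
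\end{proof}

Substituting the two step lengths used in \cite{bgk} into \eqref{eq:sccond} gives explicit bounds.

\begin{corollary}\label{cor:sc}
For $\sigma=1/s^2$, convergence on all consistent problems holds if and only if
\[
\lambda<1+\sin\alpha_{\min}.
\]
For $\sigma=1$ it holds if and only if
\[
\lambda<1+\sqrt{\frac{1+\cos^2\alpha_{\min}}{1+2\cos^2\alpha_{\min}}}\,.
\]
\end{corollary}

\subsection{Acceleration of the level set scheme}

In the level set scheme the inradius typically tends to zero, so Theorem~\ref{thm:hb} would call for shrinking step lengths. We show that this is unnecessary when the objective conflicts with one smooth constraint.

Let $x^*$ solve \eqref{eq:opt} and let $t^*=f(x^*)$. Suppose that $g_1$ is the only constraint active at $x^*$, and that $f$ and $g_1$ are differentiable with nonzero gradients at $x^*$. Put
\[
\psi_1=\frac{f-t^*}{\|\nabla f(x^*)\|},\qquad
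\psi_2=\frac{g_1}{\|\nabla g_1(x^*)\|},\qquad
\tau=\frac{t-t^*}{\|\nabla f(x^*)\|}\ge0 .
\]
We assume that $\nabla\psi_1$ and $\nabla\psi_2$ are $L$-Lipschitz and that, for some $\mu>0$,
\begin{equation}\label{eq:growth}
\psi_1(x)+\psi_2(x)\ge\mu\|x-x^*\|^2\qquad\text{for all }x.
\end{equation}
By the Karush--Kuhn--Tucker conditions, \eqref{eq:growth} holds whenever $f$ or $g_1$ is strongly convex. It implies $\nabla\psi_1(x^*)=-\nabla\psi_2(x^*)$. Hence $\psi_1(x)+\psi_2(x)\le L\|x-x^*\|^2$ and $\mu\le L$.

In this subsection we use the cyclic method with $1<\lambda<2$. We take $\epsilon_{\min}=0$, which is possible because \eqref{eq:hb} has no singularity at $\epsilon=0$. Fix $R>0$ such that
\[
4LR\le\min\{q,\sqrt{2\epsilon_{\max}}\}
\]
and such that the inactive constraints hold on $B(x^*,R)$. Scaling a constraint does not change its step. In this ball the CFP at level $t$ therefore consists of $\varphi_1=\psi_1-\tau\le0$ and $\varphi_2=\psi_2\le0$, and $x^*$ is one of its solutions.

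\begin{theorem}\label{thm:fast}
Use the rule \eqref{eq:hb} with $0<h\le\kappa\mu/(176L^2)$, and let $\|x^0-x^*\|\le R$. At every level $t\ge t^*$, as long as the run lasts,
\[
\|x^{2j}-x^*\|^2\le(1-h\mu/2)^j\|x^0-x^*\|^2 .
\]
If $0<\tau\le2R$, the run stops at a solution of the CFP after at most
\[
3+\frac{8}{h\mu}\ln\frac{2R}{\tau}
\]
iterations.
\end{theorem}

\begin{proof}
Take $x^*=0$. For $\|\zeta\|\le R$ and $i=1,2$, Lipschitz continuity gives
\begin{equation}\label{eq:normals}
\big|\|\nabla\psi_i(\zeta)\|-1\big|\le L\|\zeta\|\le\tfrac14,\qquad
\Big\|\frac{\nabla\psi_i(\zeta)}{\|\nabla\psi_i(\zeta)\|}-\nabla\psi_i(0)\Big\|\le2L\|\zeta\| .
\end{equation}
Note also that $h\mu\le hL\le1/176$.

Let $x$ be an infeasible iterate with $d=\|x\|\le R$ at which there is no zigzag. This is the situation at $x^0$, unless the run stops at once. The iteration from $x$ is plain and uses some constraint $i$, with step $au$. Put $\theta=\|\nabla\psi_i(x)\|$, $x'=x+\lambda au$ and $d'=\|x'\|$. Then $\varphi_i(x)=a\theta$. From \eqref{eq:cut} and \eqref{eq:fejer} with $z=0$ we get $a\le d$ and $d'^2\le d^2-\kappa a^2$.

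\emph{Step 1: the next iteration is perturbed.} Since $\theta\ge3/4$ and $La\le q/4$, the descent lemma yields
\begin{equation}\label{eq:inside}
\varphi_i(x')\le a\theta-\lambda a\theta+\tfrac L2\lambda^2a^2\le a(2La-q\theta)<0 .
\end{equation}
So either the run stops at $x'$, or the other constraint $i'$ is used, with some direction $v$. In the second case \eqref{eq:normals} gives
\begin{equation}\label{eq:sum}
\|u+v\|\le4Ld\le\sqrt{2\epsilon_{\max}} .
\end{equation}
This is a zigzag, and the next iterate is $y=x'+h(u+v)$.

\emph{Step 2: the pair contracts.} Let $U=\ip{-x}u$ and $V=\ip{-x'}v$, which are positive by \eqref{eq:cut}. Convexity, $\psi_1(0)=\psi_2(0)=0$ and \eqref{eq:normals} give
\[
(1+Ld)U\ge\psi_i(x),\qquad(1+Ld)V\ge\psi_{i'}(x').
\]
By the descent lemma, $\theta\ge1-Ld$ and $\lambda a/2\le d$,
\[
\psi_i(x)\ge\psi_i(x')+\lambda a(1-2Ld).
\]
Adding these estimates and using \eqref{eq:growth} at $x'$, we obtain
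\[
\ip{-x'}{u+v}=U+V-\lambda a\ge\frac{\mu d'^2-3\lambda Lad}{1+Ld}\ge\frac\mu2d'^2-6Lad .
\]
Together with \eqref{eq:sum} this gives
\begin{align*}
\|y\|^2&\le(1-h\mu)d'^2+12hLad+16h^2L^2d^2\\
&\le(1-h\mu)d^2-\tfrac\kappa2a^2+12hLad+16h^2L^2d^2\\
&\le\Big(1-h\mu+\frac{88h^2L^2}{\kappa}\Big)d^2\le\Big(1-\frac{h\mu}2\Big)d^2 .
\end{align*}
The third inequality follows by maximizing over $a$ and using $\kappa\le1$.

\emph{Step 3: the pattern repeats.} The descent lemma at $x$ and \eqref{eq:hblength} give
\begin{align*}
\varphi_i(y)&\le a\theta-\theta(\lambda a+h\epsilon)+\tfrac L2\|y-x\|^2\\
&\le a(2La-q\theta)+h\epsilon(2La+Lh-\theta)<0 .
\end{align*}
So either the run stops at $y$, or constraint $i'$ is used again. By \eqref{eq:normals} its new direction differs from $v$ by at most $4LR<1$. There is then no zigzag at $y$, and the argument applies with $y$ in place of $x$. This proves the first assertion. It also shows that the run consists of pairs, followed by at most one further plain iteration.

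\emph{Step 4: termination.} In every pair, $\varphi_1$ is positive at $x$ or at $x'$. This requires $\tau<d+Ld^2/2\le2d$. The pair starting at $x^{2j}$ can therefore occur only if $\tau<2Re^{-h\mu j/4}$. Hence there are at most $1+\frac4{h\mu}\ln\frac{2R}\tau$ pairs.
\end{proof}

The condition on $x^0$ fits the level set scheme. By \eqref{eq:growth}, every solution at a level $\tau'\le\mu R^2$ lies in $B(x^*,R)$. Suppose that $N$ further levels follow, all at least $\tau\in(0,2R]$, and that each run starts from the previous solution. The contraction in Step~2 then carries over from one level to the next. So all $N$ levels together take at most
\[
N+2+\frac8{h\mu}\ln\frac{2R}\tau
\]
iterations.

The unperturbed method is slow on every problem of this class.

\begin{theorem}\label{thm:slow}
Let $g_1(x^0)=0$, and let $d_0=\|x^0-x^*\|$ satisfy $0<d_0\le R$ and $d_0^2\le(2-\lambda)^3/(128L^2)$. For $\tau>0$, the unperturbed cyclic method needs at least
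\[
\frac{(2-\lambda)^2}{128L^2}\Big(\frac\mu\tau-\frac1{d_0^2}\Big)
\]
iterations to solve the CFP.
\end{theorem}

\begin{proof}
Take $x^*=0$ and put
\[
M=\frac{2L}{2-\lambda},\qquad d_k=\|x^k\|,\qquad e_k=\max\{\varphi_1(x^k),\varphi_2(x^k),0\}.
\]
By \eqref{eq:fejer}, $d_k\le d_0$. Since $\psi_2(x^0)=0$, we have $e_0\le Ld_0^2\le Md_0^2$.

Suppose that $e_k\le Md_k^2$ and $\mu d_k^2>\tau$. By \eqref{eq:growth} the point $x^k$ is infeasible. Let its step be $au$, for constraint $i$. By \eqref{eq:normals} we have $a\le\frac43e_k$. The descent lemma from $x^k$ to $0$ gives
\[
\ip{-x^k}u\le\tfrac43\ip{\nabla\psi_i(x^k)}{x^k}
\le\tfrac43\big(\psi_i(x^k)+\tfrac L2d_k^2\big)
\le\tfrac43\big(e_k+\tau+\tfrac L2d_k^2\big)\le\tfrac83Md_k^2 ,
\]
where we used $\tau<Ld_k^2$ and $M\ge2L$. Consequently
\[
d_k^2-d_{k+1}^2\le2\lambda a\ip{-x^k}u\le16M^2d_k^4\le\tfrac{2-\lambda}2d_k^2 .
\]
Thus $d_{k+1}^2\ge\frac\lambda2d_k^2$ and
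\begin{equation}\label{eq:slow}
d_{k+1}^{-2}\le d_k^{-2}+32M^2 .
\end{equation}
Convexity and \eqref{eq:inside} give $-qe_k\le\varphi_i(x^{k+1})<0$. Since $\varphi_1+\varphi_2\le L\|\cdot\|^2$, it follows that
\[
e_{k+1}\le qe_k+Ld_{k+1}^2\le\Big(\frac{2q}\lambda M+L\Big)d_{k+1}^2\le Md_{k+1}^2 .
\]
By induction, \eqref{eq:slow} holds for all $k$ before the first index $N$ with $\mu d_N^2\le\tau$. No earlier iterate is feasible. If $N$ is finite, then $\mu/\tau\le d_0^{-2}+32M^2N$, which is the assertion.
\end{proof}

\section{Numerical values of the thresholds}\label{sec:num}

All perturbed runs in \cite{bgk} use $\lambda=1.9$. The values below concern the worst case and do not contradict the speedups observed there.

\paragraph{The linear example.} The parameters are $\sigma=1/s^2$, $\epsilon_{\min}=10^{-6}$ and $\epsilon_{\max}=0.06$. The threshold for $\lambda$ in Corollary~\ref{cor:sc} is about $1.0014$. For this step length the example of Theorem~\ref{thm:sc} has $\eta=0$ and $\rho=q/s$. Each pair therefore multiplies the norm of the iterate by about $2.6$ at $\alpha=\alpha_{\max}$, and by about $636$ at $\alpha=\alpha_{\min}$.

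For the heavy ball perturbation we find $\chi\approx3.91$, compared with $\chi\approx33.3$ at $\lambda=1$. The solution set of the linear example in \cite{bgk} is a translated cone with interior points, so it contains arbitrarily large balls. By Theorem~\ref{thm:hb}, every constant $h$ gives convergence there.

\paragraph{The radiation therapy cases.} The parameters are $\sigma=1$ and $\epsilon_{\min}=10^{-8}$, and the threshold for $\lambda$ is about $1.8165$. There are two simple ways to keep $\lambda=1.9$ safely. The first is to take a constant $\sigma\le0.46$. Then \eqref{eq:sccond} holds, because
\[
\sigma(q^2c^2+\kappa s^2)\le0.81\sigma<0.38=2\kappa .
\]
The second is to take $y=P_{W_0}x$, in the spirit of \cite{kiwiel}. Then $S_0\ge\|y-x\|^2\ge\max\{a,b-\lambda ac\}^2\ge(a^2+b^2)/10$, and Lemma~\ref{lem:suff} applies for every $\lambda\in(0,2)$.

\section{Conclusions}

A zigzag perturbation can stay on for all problems only if, together with the preceding step, it forms a relaxed surrogate projection. A uniform positive gain makes this condition sufficient. For the surrogate constraint perturbation we obtained the exact range of convergence of both projection methods. For the heavy ball perturbation we found the critical step length $\chi r$. We proved its sharpness only for the cyclic method and did not decide the case $h=\chi r$.

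With one smooth active constraint, a constant heavy ball step reduces the cost of a level from at least order $1/\tau$ to at most order $\log(1/\tau)$. The proof uses the fact that the two normalized gradients cancel at the solution, so that no Lagrange multiplier has to be estimated. With several active constraints, no two gradients need be nearly opposite. An extension to that case would need a test for zigzagging that involves more than two steps.

\begin{thebibliography}{99}

\bibitem{bonacker} E. Bonacker, Perturbed Projection Methods in Convex Optimization -- Applied to Radiotherapy Planning, dissertation, TU Kaiserslautern (2019)

\bibitem{bgk} E. Bonacker, A. Gibali, K.-H. K\"ufer, Accelerating two projection methods via perturbations with application to intensity-modulated radiation therapy, arXiv:1904.12002 (2019)

\bibitem{bgk2} E. Bonacker, A. Gibali, K.-H. K\"ufer, Nesterov perturbations and projection methods applied to IMRT, J. Nonlinear Var. Anal. 4 (2020), doi:10.23952/jnva.4.2020.1.06

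\bibitem{bly} J. M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24, 498--527 (2014)

\bibitem{bdhk} D. Butnariu, R. Davidi, G. T. Herman, I. G. Kazantsev, Stable convergence behavior under summable perturbations of a class of projection methods for convex feasibility and optimization problems, IEEE J. Sel. Top. Signal Process. 1, 540--547 (2007)

\bibitem{cr} Y. Censor, D. Reem, Zero-convex functions, perturbation resilience, and subgradient projections for feasibility-seeking methods, Math. Program. 152, 339--380 (2015)

\bibitem{cbgy} L. Chen, K.-U. Bletzinger, N. R. Gauger, Y. Ye, A gradient descent akin method for constrained optimization: algorithms and applications, preprint (2023)

\bibitem{combettes} P. L. Combettes, Quasi-Fej\'erian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115--152, Elsevier (2001)

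\bibitem{pi} A. R. De Pierro, A. N. Iusem, A finitely convergent ``row-action'' method for the convex feasibility problem, Appl. Math. Optim. 17, 225--235 (1988)

\bibitem{dudek} R. Dudek, Iterative method for solving the linear feasibility problem, J. Optim. Theory Appl. 132, 401--410 (2007)

\bibitem{gkrs} A. Gibali, K.-H. K\"ufer, D. Reem, P. S\"uss, A generalized projection-based scheme for solving convex constrained optimization problems, Comput. Optim. Appl. 70, 737--762 (2018)

\bibitem{gdt} B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, IEEE Control Syst. Lett. 7 (2023)

\bibitem{kiwiel} K. C. Kiwiel, Block-iterative surrogate projection methods for convex feasibility problems, Linear Algebra Appl. 215, 225--259 (1995)

\bibitem{krz} V. I. Kolobov, S. Reich, R. Zalas, Finitely convergent iterative methods with overrelaxations revisited, arXiv:2102.00471 (2021)

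\bibitem{nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston (2004)

\bibitem{ym} K. Yang, K. G. Murty, New iterative methods for linear inequalities, J. Optim. Theory Appl. 72, 163--185 (1992)

\end{thebibliography}
\end{document}
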